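# Optimal Mistake Bounds for Minimax-Based Reinforcement Learning with State Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Q-hat-learning with state aggregation is known to converge to an aggregated minimax value under infinite exploration. We determine, with no exploration assumption, how often a learner must exceed this value by more than δ. With $M$ clusters and $A$ actions, greedy Q-hat-learning does so in $\Theta(MA/\delta)$ trials in the worst case. A new action rule lowers this to $\tilde O(MA\sqrt{JM/\delta})$, where $J$ is the number of starting clusters. The upper bounds hold on every sample path. When $M$ and the horizon are at least logarithmic in $M/\delta$, the smaller of the two bounds is optimal among all learners up to logarithmic factors, even for lossless aggregation.

**Keywords:** reinforcement learning, minimax criterion, state aggregation, mistake bounds

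## 1. Introduction

Q-hat-learning [1] estimates the cost that can be guaranteed in the worst case. Jiang, Wu and Cybenko [2] proved that it still converges when only clusters of states are observed. Their theorem needs infinite exploration, and it does not say how often the limiting guarantee is broken during learning.

Related work does not determine this number. Szepesvári [3] showed that greedy minimax learning with lookup tables eventually acts optimally, and Koenig and Simmons [4] bounded the effort of minimax real-time search. Du, Wang and Huang [5] obtained constant regret for tabular worst-path learning. They measure the worst-case value of the policies played, and their constant depends on the transition probabilities. For deterministic systems, mistake bounds with aggregation appear in [6, 7]. In particular, Wen and Van Roy [7] need at most one suboptimal episode per table entry when the aggregation is lossless. The regret bounds for expectation-based aggregation [8] and for robust decision processes [9] grow with time.

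In this paper we strengthen the theorem of [2] to finite mistake bounds, and we prove lower bounds that match them. The bounds do not depend on the number of original states, the transition probabilities or any value gap. The main finding is that the optimal dependence on a small accuracy δ is $\delta^{-1/2}$, and that greedy Q-hat-learning does not attain it.

Several tools are borrowed. The analysis of greedy play is the usual potential argument of real-time search [4]. The new rule combines halving [10] with the tropical median of Comăneci and Joswig [11], which plays the role that balanced points play in the fixed-point algorithm of Chen, Li and Yannakakis [12]. The square-root trade-off is analogous to that in apple tasting [13], and the lower bound uses path copying [14].

## 2. Minimax-Based Decision Tasks and Q-Hat-Learning

Consider a Markov decision process with finitely many states, $A$ actions, finitely many possible immediate costs, and discount factor $0<\gamma<1$. Call $(s,a,s',r)$ *possible* if action $a$ in state $s$ gives successor $s'$ and cost $r$ with positive probability. The minimax optimal values are the unique solution of

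$$Q^*(s,a)=\max_{(s,a,s',r)\text{ possible}}\,[r+\gamma V^*(s')],\qquad V^*(s)=\min_a Q^*(s,a).$$

On observing $(s,a,s',r)$, Q-hat-learning raises $Q(s,a)$ to $r+\gamma\min_b Q(s',b)$ if the latter is larger.

**Theorem 1 (Heger [1]):** Suppose the initial table is at most $Q^*$ and each state-action pair is tried infinitely often. Then the table tends to $Q^*$ almost surely.

## 3. State Aggregation

Partition the states into a set $\mathcal X$ of $M$ clusters. Let $E$ be the set of quadruples $(X,a,Y,r)$ such that $(s,a,s',r)$ is possible for some $s\in X$ and $s'\in Y$. The aggregated minimax values are the unique solution of

$$\bar Q(X,a)=\max_{(X,a,Y,r)\in E}[r+\gamma\bar V(Y)],\qquad \bar V(X)=\min_a\bar Q(X,a).\tag{1}$$

We normalize so that costs are nonnegative and $\bar Q\le1$. Rescaling the costs into $[0,1-\gamma]$ always achieves this. A task is *lossless* if $Q^*(s,a)=\bar Q(X,a)$ whenever $s\in X$.

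Aggregated Q-hat-learning starts from a table $0\le Q_0\le\bar Q$, for example zero. On observing $(X_t,a_t,Y_t,r_t)$ it changes one entry:

$$Q_{t+1}(X_t,a_t)=\max\{Q_t(X_t,a_t),\ r_t+\gamma V_t(Y_t)\},\qquad V_t(Y)=\min_bQ_t(Y,b).\tag{2}$$

The main theorem of [2] states that $Q_t\to\bar Q$ almost surely under the exploration condition of Theorem 1.

A decisive transition can be arbitrarily rare, so the time to convergence has no uniform bound. We therefore count failures. Learning proceeds in *trials*. The environment chooses each starting state, possibly depending on the past, and stops the trial after finitely many steps. The learner sees only clusters, costs and trial boundaries. Starting states lie in at most $J\le M$ clusters. A single trajectory cut into blocks is a special case, with $J=M$.

A trial from cluster $x$ with costs $r_0,\dots,r_{\ell-1}$ has total cost $G=\sum_h\gamma^hr_h$. It is a **δ-mistake** if

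$$G>\bar V(x)+\delta .$$

Let $N_\delta$ be the number of δ-mistakes in the whole run. A learner that knew $\bar Q$ would make none. How small can $N_\delta$ be without that knowledge?

## 4. Convergence Analysis

A trial is *greedy* if each of its actions minimizes $Q_t(X_t,\cdot)$. Our rule plays greedily until some cost level has been exceeded many times. It then hands control to a *guard*, whose only aim is to stay within that level. Fix $0<\delta\le1$ and put

$$\alpha=\frac\delta2,\qquad \lambda=\ln\frac{5A}{(1-\gamma)\delta},\qquad U=3M^2A\lambda,\qquad m=\left\lceil\sqrt{\frac{4MAU}{J\delta}}\right\rceil .$$

Let $\Gamma$ be the set of multiples of $(1-\gamma)\alpha$ in $[0,2]$.

**Guards.** There is a guard for each starting cluster $x$ and each level $\theta\in\{\alpha,2\alpha,\dots\}$. It keeps a set $Z$ of hypotheses. Initially $Z$ consists of all pairs $(\pi,v)$, where $\pi$ maps clusters to actions, $v:\mathcal X\to\Gamma$, and $v(x)\le\theta$. A quadruple $(X,a,Y,r)$ *refutes* $(\pi,v)$ if $\pi(X)=a$ and $r+\gamma v(Y)>v(X)$.

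Add an index $o$, write $\mathcal X^+=\mathcal X\cup\{o\}$, and set $v(o)=0$ in every hypothesis. To play a trial, the guard takes a vector $w$ with $w(o)=0$ that minimizes

$$\Phi(w)=\sum_{(\pi,v)\in Z}\Big[\max_{Y\in\mathcal X^+}(w-v)(Y)-\frac1{M+1}\sum_{Y\in\mathcal X^+}(w-v)(Y)\Big].$$

A minimizer exists because each bracket is at least $\|w-v\|_\infty/(M+1)$ when $w(o)=0$. For $X\in\mathcal X^+$, let $Z_X$ be the set of hypotheses for which $X$ attains the maximum of $w-v$. In cluster $X$ the guard plays the most frequent value of $\pi(X)$ over $Z_X$.

The guard *fails* if the trial has $G>\theta$. In that case it deletes every hypothesis refuted during the trial.

**Guarded Q-hat-learning.** Keep counters $C(x,\theta)$, initially zero. A guard is *active* if its counter is at least $m$ and its set $Z$ is nonempty. In a trial from $x$:

1. If some guard $(x,\theta)$ is active, the one with the least $\theta$ plays.
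2. Otherwise play greedily. Let $\hat V$ be the value $V_t(x)$ at the start of the trial. After the trial, add one to $C(x,\theta)$ for every level with $\hat V+\alpha\le\theta<G$.

Update (2) is applied at every step in both cases.

**Theorem 2:** The following hold on every sample path.

(a) For any choice of actions, $Q_t$ increases to a limit that is at most $\bar Q$. After $q$ successive time intervals that each contain every quadruple of $E$, we have $\|Q_t-\bar Q\|_\infty\le\gamma^q$.

(b) If all trials are greedy, then $N_\delta\le 2MA/\delta$ for every $\delta>0$.

(c) Guarded Q-hat-learning with parameter δ satisfies

$$N_\delta\le 8MA\sqrt{\frac{JM\lambda}{\delta}}.\tag{3}$$

Parts (b) and (c) remain true if arbitrary exploratory steps are inserted between the trials.

Under the exploration condition of Theorem 1, every quadruple of $E$ recurs almost surely. So (a) contains the theorem of [2], and it applies to the guarded algorithm as well. The principal new statement is (c).

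**Proof:** (a) By (1), (2) and induction, $Q_t\le Q_{t+1}\le\bar Q$. Suppose $Q_t\ge\bar Q-e$ at the start of an interval. Once a maximizing quadruple in (1) has been observed, its entry is at least $\bar Q(X,a)-\gamma e$. Initially we may take $e=1$, and the claim follows.

(b) Let $u_t$ be the increase made in (2). By (a), $\sum_tu_t\le MA$. At a greedy step, $r_t+\gamma V_t(Y_t)\le V_t(X_t)+u_t$. Since also $V_{t+1}\le V_t+u_t$,

$$r_t+\gamma V_{t+1}(Y_t)\le V_t(X_t)+2u_t .$$

Discount and sum this over a greedy trial whose starting estimate is $\hat V$. As $V_t\ge0$, the excess $G-\hat V$ is at most twice the sum of the $u_t$ in that trial. Hence, whatever is done at other times,

$$\sum_{\text{greedy trials}}(G-\hat V)_+\le2MA.\tag{4}$$

Since $\hat V\le\bar V(x)$, each δ-mistake contributes more than δ to this sum. This proves (b).

(c) We first establish two facts about a guard $(x,\theta)$.

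**Fact 1:** The guard fails at most $U$ times.

Adding a constant to all coordinates of $w$ leaves $\Phi$ unchanged, so the chosen $w$ minimizes $\Phi$ without constraint. The right derivative of $\Phi$ in coordinate $X$ is $|Z_X|-|Z|/(M+1)$. Therefore

$$|Z_X|\ge|Z|/(M+1)\qquad(X\in\mathcal X^+).\tag{5}$$

This is the splitting property of [11, Theorem 15]. In particular every $Z_X$ is nonempty. A member of $Z_X$ gives $w(X)\ge v(X)\ge0$. A member of $Z_o$ gives $w\le v$, and so $w(x)\le\theta$.

If every step of the trial satisfied $r+\gamma w(Y)\le w(X)$, discounted summation would give $G\le w(x)\le\theta$. A failed trial therefore contains a step $(X,a,Y,r)$ with $r+\gamma w(Y)>w(X)$.

Take $(\pi,v)\in Z_X$ and put $e=w(X)-v(X)$. Then $e\ge0$ and $e\ge w(Y)-v(Y)$, so

$$r+\gamma v(Y)\ge r+\gamma w(Y)-\gamma e>w(X)-e=v(X).$$

Thus every member of $Z_X$ with $\pi(X)=a$ is refuted. By (5) and the choice of $a$, a failure deletes at least a fraction $1/((M+1)A)$ of $Z$.

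Since $|\Gamma|\le5/((1-\gamma)\delta)$, initially $\ln|Z|\le M\lambda$. The number of failures is therefore at most $M(M+1)A\lambda+1\le U$.

**Fact 2:** If $\theta\ge\bar V(x)+\alpha$, then $Z$ never becomes empty.

Let $\pi$ be greedy for $\bar Q$. For each $X$ choose $v(X)\in\Gamma\cap[\bar V(X)+\gamma\alpha,\ \bar V(X)+\alpha]$. This is possible because the interval lies in $[0,2]$ and its length equals the grid spacing. The pair $(\pi,v)$ belongs to the initial set. It is never refuted, since each $(X,\pi(X),Y,r)\in E$ satisfies

$$r+\gamma v(Y)\le r+\gamma\bar V(Y)+\gamma\alpha\le\bar V(X)+\gamma\alpha\le v(X).$$

We now count mistakes. Let $\theta_x$ be the least level that is at least $\bar V(x)+\alpha$. In every greedy trial from $x$,

$$\hat V+\alpha\le\theta_x<\bar V(x)+\delta.\tag{6}$$

So each greedy δ-mistake from $x$ increments $C(x,\theta_x)$. Once this counter reaches $m$, its guard is active forever by Fact 2, and no later trial from $x$ is greedy. Hence there are at most $Jm$ greedy δ-mistakes.

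By (6), a trial that increments $C(x,\theta)$ for some $\theta>\theta_x$ also increments $C(x,\theta_x)$. So whenever a guard above $\theta_x$ is active, the guard at $\theta_x$ is active too. The guard that plays therefore has $\theta\le\theta_x$, and each of its δ-mistakes is a failure.

A greedy trial increments at most $(G-\hat V)_+/\alpha$ counters. By (4), the counters sum to at most $4MA/\delta$, so at most $4MA/(\delta m)$ guards ever become active. With Fact 1,

$$N_\delta\le Jm+\frac{4MAU}{\delta m}\le J+4\sqrt3\,MA\sqrt{\frac{JM\lambda}\delta}.$$

Since $J\le\sqrt{JM}$ and $1+4\sqrt3<8$, this gives (3). **Q.E.D.**

The benchmark $\bar V$ can be compared with $V^*$ by the standard argument for aggregation [15]. Put $v(X)=\min_a\max_{s\in X}Q^*(s,a)$, and suppose $v(X)\le V^*(s)+\varepsilon$ whenever $s\in X$. For the minimizing action, every quadruple of $E$ satisfies $r+\gamma v(Y)\le v(X)+\gamma\varepsilon$. Monotonicity and contraction give

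$$V^*(s)\le\bar V(X)\le V^*(s)+\frac{\varepsilon}{1-\gamma}\qquad(s\in X).$$

So Theorem 2 also bounds the number of trials whose cost exceeds $V^*(s)+\delta+\varepsilon/(1-\gamma)$.

Closeness of $V^*$ alone within clusters, the case asked about in [2], gives no such bound. Merge two absorbing states, in which two actions cost $(0,1-\gamma)$ and $(1-\gamma,0)$ respectively. Then $V^*=0$ but $\bar V=1$.

## 5. Examples

The examples in this section show that Theorem 2 cannot be substantially improved. The learner may be randomized and may use unlimited memory and computation. For fixed $M,A,J,\gamma$, let $\mathcal N_\delta$ be the supremum of its expected number of δ-mistakes over all lossless tasks and all sequences of trials.

**Theorem 3:** Let $A\ge2$, $1\le J\le M$ and $0<\eta\le\delta\le1/48$, and assume

$$\min\{M,\ 1/(1-\gamma)\}\ge8\log_2(M/\eta).\tag{7}$$

For an absolute constant $c>0$, every learner with $\mathcal N_\eta<\infty$ satisfies both

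$$\mathcal N_\delta\ge cMA\min\Big\{\frac1\delta,\sqrt{\frac J\eta}\Big\}\tag{8}$$

and

$$\mathcal N_\delta\ge \frac{cMA}{\log_2 M}\min\Big\{\frac1\delta,\sqrt{\frac{JM}\eta}\Big\}.\tag{9}$$

**Proof:** The learner will repeatedly choose between a safe exit and a search for one winning leaf, which is cheaper than the exit by $2\eta$. It cannot keep exiting, because the winning cost may be the true guarantee. Every losing leaf that it tries will be a δ-mistake.

*Parameters.* Reducing $J$ by a factor of at most 8, assume $J\le M/4$. Put $d=\lfloor\log_2(M/4)\rfloor$. By (7), $2\le d\le M/8$. Let $R=2^L$ with $L\ge0$, and let $k\ge1$ be an integer; both are chosen at the end. Put $\kappa=0$ if $k=1$ and $\kappa=1$ otherwise, and define

$$K=\lceil R/J\rceil,\qquad\Delta=2\delta+2\eta K,\qquad\Lambda=k\Delta,\qquad D=\kappa d+1,\qquad W=D\Lambda,$$

$$\theta_j=(R-1)W+\Lambda+2\eta j .$$

We require

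$$kd\le M/4,\qquad 6RW\le1.\tag{10}$$

Then $R\le1/\eta$, so $L+d\le\log_2(M/\eta)$. By (7), $2L\le M/4$ and $\gamma^{L+d}\ge1/2$.

*Clusters.* Layer 0 contains the starting clusters $x_0,\dots,x_{J-1}$. Each layer $h=1,\dots,L$ contains two clusters $g_h^0,g_h^1$. The clusters of layers $0,\dots,L$ are called *gates*.

Layers $L+1,\dots,L+d$ carry a complete binary tree with $2^d-1$ positions. Each position has an original cluster, and each of these layers has $k-1$ spare clusters. One more cluster is terminal: it is absorbing with zero cost, and trials end there. This uses at most $M$ clusters, and we pad with unused ones.

A *leaf* is a pair consisting of a bottom position and an action. The number of leaves is $n=2^{d-1}A>MA/16$, which is even.

*Stages.* There are $Rk$ stages $(j,i)$, with $0\le j<R$ and $0\le i<k$, in lexicographic order. We call $j$ the *epoch*. Each stage has a winning leaf, and hence a winning path in the tree.

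In stage $(j,0)$ every position holds its original cluster. In passing from $(j,i)$ to $(j,i+1)$, the $d$ clusters on the winning path are replaced by spares not yet used in epoch $j$. Thus the winning paths of one epoch share no cluster. Also, within an epoch, the children of a cluster stay fixed while it is in the tree, because a child is replaced only together with its parent.

Each stage is a deterministic graph. We specify *weights*, and an edge leaving layer $h$ costs $\gamma^{-h}$ times its weight. The total cost of a trial is then its total weight. Let $b_1\dots b_L$ be the binary digits of $j$, most significant first, and put

$$p_h(j)=W\sum_{l=1}^h(1-b_l)2^{L-l}.$$

Each $p_h$ is nonincreasing in $j$, and $p_L(j)=(R-1-j)W$. Stage $(j,i)$ starts at $x_{\lfloor j/K\rfloor}$ and has the following edges.

- At its gate in layer $h-1<L$, action 1 leads to $g_h^{b_h}$ with weight $(1-b_h)2^{L-h}W$.
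- At its gate in layer $L$, action 1 leads to the current root with weight $\kappa j\Lambda+(k-i)\Delta$.
- At its gate in any layer $h$, every other action is an *exit* to the terminal cluster, with weight $\theta_{j+1}-p_h(j)$.
- Above the bottom of the tree, action 1 leads to the left child and the other actions lead to the right child, with weight $\kappa j\Lambda$.
- A leaf leads to the terminal cluster. Its weight is $j\Lambda+2\eta j+i\Delta$ if it wins, and $\Delta$ more if it loses.

All weights are nonnegative. Adding them up, a trial in this stage costs

$$\theta_j\ \text{(winning leaf)},\qquad\theta_j+2\eta\ \text{(exit)},\qquad\theta_j+\Delta\ \text{(losing leaf)}.\tag{11}$$

*Tasks.* For a stage $\sigma$, let $E_\sigma$ be the union of the edges of all stages up to and including $\sigma$. Clusters occurring in none of these stages get zero-cost edges to the terminal cluster.

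The task $\mathcal T_\sigma$ has states $(X,\tau)$ for stages $\tau\le\sigma$. Only $X$ is observed, and $\tau$ is constant during a trial. If $X$ occurs in stage $\tau$, action $a$ follows its edge in that stage with probability $1-\xi$, where $\xi>0$ is small. In all remaining cases it follows a uniformly chosen edge of $E_\sigma$ labelled $(X,a)$.

All states of a cluster have the same possible aggregated transitions. Hence $\mathcal T_\sigma$ is lossless, and its set $E$ is $E_\sigma$.

On any path, the edges between gates weigh at most $(R-1)W$ in total. The remainder weighs at most $(R-1)W+2\Lambda+2\eta R\le(2R+1)W$. So $\bar Q\le3RW\gamma^{-(L+d)}\le1$, as the normalization requires.

**Fact 3:** In $\mathcal T_{(j,i)}$, the starting cluster $x$ of stage $(j,i)$ has $\bar V(x)\le\theta_j$.

Consider the following policy. It takes action 1 at the gates of epoch $j$ and exits at all other gates. On the winning paths of stages $(j,0),\dots,(j,i)$ it takes the action along that path, and elsewhere it is arbitrary. We bound the weight of every path in $E_{(j,i)}$ that starts at $x$ and follows this policy.

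Suppose the path enters a gate in layer $h$ that does not belong to epoch $j$. It then exits by an edge of an epoch $j'<j$ that used this gate. The weight of an edge into a gate depends only on that gate. The total is therefore

$$p_{h-1}(j)-p_{h-1}(j')+\theta_{j'+1}\le\theta_j .$$

Otherwise the path reaches the last gate with weight $(R-1-j)W$. We must show that its remaining $d+1$ edges weigh at most

$$jW+\Lambda+2\eta j.\tag{12}$$

Suppose first that they all belong to epoch $j$. The first of them comes from some stage $(j,i')$ with $i'\le i$. Since children stay fixed, the path then follows the winning path of that stage. Its bottom cluster occurs in no later stage of the epoch. So the last edge is either the winning edge of $(j,i')$ or an edge of an earlier stage, and in both cases it weighs at most $j\Lambda+2\eta j+i'\Delta$. The other edges weigh $\kappa dj\Lambda+(k-i')\Delta$ in total, which gives (12).

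Suppose instead that some edge belongs to an earlier epoch. If $k>1$, each of the $d+1$ edges weighs $\Lambda$ times its epoch, plus an extra term. The extra terms total at most $2\Lambda+2\eta j$. So the sum is at most $((d+1)j-1)\Lambda+2\Lambda+2\eta j$, which equals (12).

If $k=1$, the tree and the weights of the first $d$ edges are the same in all epochs. Only the last edge can then differ from those of epoch $j$. An earlier one weighs at most $(j-1)\Lambda+2\eta j+\Delta=j\Lambda+2\eta j$, and (12) follows again. This proves Fact 3.

**Fact 4:** In the full task $\mathcal T=\mathcal T_{(R-1,k-1)}$, a trial that follows the graph of a stage to a losing leaf is a δ-mistake.

Let $x$ be the starting cluster of epoch $j$. It is used in no epoch after $j+K-1$, so exiting at once shows that $\bar V(x)\le\theta_j+2\eta K$. By (11), the losing trial exceeds this by $2\delta$.

*Counting mistakes.* Fix a positive integer $T\ge4\mathcal N_\eta$, and run $T$ trials in each stage, in order. Consider first the *ideal* run, in which every trial follows the graph of its stage. The number of steps is bounded. So, as $\xi\to0$, the law of the run in $\mathcal T_\sigma$ tends in total variation to the law of the ideal run through stage $\sigma$.

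Fix any winning leaves. If the winner of stage $\sigma$ is never reached during that stage, then by (11) and Fact 3 all its $T$ trials are η-mistakes in $\mathcal T_\sigma$. Letting $\xi\to0$, this event has probability at most $\mathcal N_\eta/T\le1/4$ in the ideal run.

Now draw the winning leaves independently and uniformly. Condition on the learner's random choices and on the winners before stage $\sigma$. Until it reaches the current winner, the learner behaves as it would if every leaf lost. It therefore tries distinct leaves in an order that is independent of the winner. The winner is among the first $n/2$ of these with probability at most $1/2$.

So, with probability at least $1/4$, the learner tries at least $n/2$ losing leaves in stage $\sigma$. The ideal run thus has at least $Rkn/8$ losing trials in expectation. Fix winners attaining this value and take $\xi$ small. Fact 4 gives

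$$\mathcal N_\delta\ge Rkn/9\ge Rk\,MA/144.\tag{13}$$

*Choice of $R$ and $k$.* Since $\Delta\le4\delta+2\eta R/J$,

$$6RW\le24D\delta\,(Rk)+\frac{12D\eta\,(Rk)^2}{kJ}.$$

The second condition in (10) therefore holds whenever

$$Rk\le P:=\min\Big\{\frac1{48D\delta},\ \sqrt{\frac{kJ}{24D\eta}}\Big\}.$$

If $P\ge k$, some power of two $R$ satisfies $P/2\le Rk\le P$. For $k=1$ we have $D=1$ and $P\ge1$, so (13) gives (8).

For (9), take

$$k=\Big\lfloor\min\Big\{\frac M{4d},\ \frac1{48(d+1)\delta}\Big\}\Big\rfloor .$$

If this is less than 2, then $1/\delta<96(d+1)$, and (9) follows from (8) after decreasing $c$. Otherwise $D=d+1$. Also $P\ge k$, because $1/(48D\delta)\ge k$ and $\eta\le\delta$.

Either $k\ge M/(8d)$ or $k\ge1/(96D\delta)$. In the first case the square root in $P$ is at least $\sqrt{JM/\eta}/(14D)$. In the second it is at least $1/(48D\delta)$. In both cases

$$P\ge\frac1{48D}\min\Big\{\frac1\delta,\sqrt{\frac{JM}\eta}\Big\}.$$

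Since $D\le\log_2M$, (13) gives (9). **Q.E.D.**

Taking $\eta=\delta$ in (9) gives a bound for every learner, since there is nothing to prove when $\mathcal N_\delta=\infty$. Taking $\eta=\delta^2$ in (8) gives $\mathcal N_\delta\ge cMA/\delta$ for every learner that has a finite bound at all accuracies. By Theorem 2(b), greedy Q-hat-learning started from zero is such a learner. Table 1 collects the results.

**Table 1: Worst-case number of δ-mistakes.** Lower bounds assume the hypotheses of Theorem 3, with $\eta=\delta^2$ in the first two rows and $\eta=\delta$ in the last. Here $B=MA\min\{1/\delta,\sqrt{JM/\delta}\}$.

| Learner | Lower bound | Upper bound |
|---|---|---|
| Greedy Q-hat-learning | $cMA/\delta$ | $2MA/\delta$ |
| Best learner with a finite bound at every accuracy | $cMA/\delta$ | $2MA/\delta$ |
| Best learner given δ | $cB/\log_2M$ | $8\sqrt\lambda\,B$ |

For instance, let $J=1$, $A=2$, $\gamma=1-1/M$ and $\delta=M^{-3}$, with $M$ large. In the worst case greedy Q-hat-learning makes $\Theta(M^4)$ mistakes and the guarded algorithm makes $O(M^3\sqrt{\log M})$. Every learner makes $\Omega(M^3/\log M)$.

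Some restriction such as (7) is needed. From each starting cluster $x$, a learner can play the stationary cluster policy whose largest observed cost from $x$ is smallest, counting untried policies as zero. The record of an optimal policy never exceeds $\bar V(x)$. So no policy errs twice from $x$, and $N_\delta\le JA^M$ for every δ.

## 6. Conclusions

We have strengthened the convergence theorem for aggregated Q-hat-learning to finite bounds that hold on every sample path without an exploration assumption. In the range of Theorem 3, the optimal number of δ-mistakes is $MA\min\{1/\delta,\sqrt{JM/\delta}\}$ up to logarithmic factors. Greedy Q-hat-learning is optimal up to a constant among learners that must serve every accuracy. Knowing the required accuracy halves the exponent of $1/\delta$.

The guards, as described, use time and memory exponential in $M$. We have not determined whether a polynomial-time learner can attain (3), or whether the logarithmic gap can be closed.
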